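\documentclass{article}

\usepackage{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\providecommand{\R}{\mathbb{R}}
\providecommand{\Z}{\mathbb{Z}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\KL}{\mathrm{KL}}
\providecommand{\Nb}{\mathcal{N}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Recognizing Graphical Potential Games from Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Graphical potential games include many standard models of coordination and congestion on networks. The main theorem of Ortiz (2015) states that if local smooth best-response play converges, then the game has an ordinal potential that decomposes over the cliques of its graph. Such play converges in every game, however, and the proof needs the players' rules to be the conditionals of one joint distribution. This note replaces that theorem with a quantitative one that assumes neither convergence nor compatibility. Let $D$ be the distance from the players' rules to the nearest Gibbs potential. In a single run of $T$ rounds with $n$ players, the total gain that players obtain from their own moves lies, with high probability, between $c_0TD^2-O(n)$ and $TD^2+O(n)$. The constant $c_0$ depends only on the maximum degree $\Delta$ and the smallest choice probability $\eta$. For fixed $\Delta$ it has order $\eta^{\Delta+1}$ up to logarithms, and this exponent is optimal. The note also shows that the least number of orders of play whose limits must agree to force a potential is exactly the chromatic number of the graph. Finally, it answers a question left open by Ortiz: there are ordinal potential games on a path in which every ordinal potential contains an interaction among all $n$ players.
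\end{abstract}

\section{Introduction}

In a potential game~\citep{monderer96}, one function records the incentives of all players. In a graphical game~\citep{kearns01}, each payoff depends only on a neighborhood in a graph. When a game is of both kinds, its potential is a sum over cliques, or a \emph{Gibbs potential}~\citep{ortiz15,babichenko16}. Coordination, local-interaction and party-affiliation games are familiar examples.

Can this structure be inferred from how the game is played? Theorem~3 of \citet{ortiz15} addresses that question. Players take turns in a fixed order and use local smooth best responses. The theorem states that if the empirical distribution of play has the same limit from every initial joint action, then the game has an ordinal Gibbs potential. The statement needs a correction. The transition matrix of one round is positive, so the hypothesis holds in every game, including matching pennies. The proof uses a further property, namely that the players' rules are the conditional distributions of the limit. From that property onward the argument is valid.

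This note derives that property from play, and measures how far it fails when it does not hold. The main result, Theorem~\ref{thm:main}, concerns one number computed along one run: the sum of the gains that players obtain from their own moves. Per round, this number is comparable to the squared distance from the rules to a Gibbs potential. The constants do not depend on the number of players, and the run may be much shorter than the mixing time. The conclusions of Ortiz's theorem are the case of distance zero.

The note then returns to convergence. Theorem~\ref{thm:orders} and Proposition~\ref{pro:noncover} determine exactly which sets of orders of play force a potential when their limits agree. Two orders suffice on trees and grids, and one order never suffices. Theorem~\ref{thm:ordinal} shows that the resulting characterization does not extend to all graphical ordinal potential games. The comparison with earlier work is easier with the statements at hand, so it comes last.

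\section{Preliminaries}

This section fixes the notation, which largely follows \citet{ortiz15}.

\paragraph{Basic Notation.} Let $A_1,\ldots,A_n$ be finite sets with at least two elements each, and let $A\equiv\times_i A_i$. For $S\subset[n]$, write $x_S\in A_S$ for the restriction of $x\in A$ to $S$, and $x_{-i}$ for its restriction to $[n]-\{i\}$. The corresponding marginals of a distribution $\mu$ are $\mu_S$ and $\mu_{-i}$. A pair $x\neq x'$ with $x_{-i}=x'_{-i}$ is an \emph{$i$-deviation}. Logarithms are natural.

\paragraph{Graph Terminology and Notation.} Throughout, $G$ is an undirected graph on $[n]$ with maximum degree $\Delta\geq1$ and chromatic number $\chi(G)$. The neighbors of $i$ form the set $\Nb(i)$, and $N(i)\equiv\Nb(i)\cup\{i\}$. The \emph{window} of an edge $(i,j)$ is $\Lambda_{ij}\equiv N(i)\cup N(j)$. It has at most $2\Delta$ nodes.

\subsection{Graphical Models}

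A \emph{Gibbs potential} with respect to $G$ is a function $\Psi(x)=\sum_C\phi_C(x_C)$, where $C$ ranges over the cliques of $G$. Its \emph{Gibbs distribution} is proportional to $\exp(\Psi)$.

Denote entropy by $H$ and relative entropy by $\KL$. The Hellinger distance between marginals is $h_S(\mu,\nu)\equiv\|\sqrt{\mu_S}-\sqrt{\nu_S}\|_2$. We use the chain rule and the joint convexity of $\KL$, together with the standard inequalities
\[
h_S(\mu,\nu)^2\leq\KL(\mu\|\nu),\qquad \|\mu-\nu\|_{\mathrm{TV}}\leq\sqrt{\KL(\mu\|\nu)/2}.
\]

\subsection{Game Theory and Graphical Games}

A \emph{graphical game} gives each player $i$ a payoff $M_i(x)$ that depends only on $x_{N(i)}$. It is a \emph{graphical polymatrix game} if $M_i$ is a sum of terms, one for each edge at $i$. A \emph{transform} $f_i(\cdot,x_{\Nb(i)})$ is an increasing bijection of $\R$ for each $x_{\Nb(i)}$. We omit its second argument. A function $\Psi$ is
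\begin{itemize}
\item an \emph{ordinal potential} if $M_i(x)-M_i(x')$ and $\Psi(x)-\Psi(x')$ have the same sign,
\item an \emph{$f$-transformed potential} if $M_i(x)-M_i(x')=f_i(\Psi(x)-\Psi(x'))$,
\item a \emph{$w$-weighted potential} if $M_i(x)-M_i(x')=w_i(\Psi(x)-\Psi(x'))$, where $w_i>0$,
\end{itemize}
in each case for all $i$ and all $i$-deviations. If $\Psi$ can be taken to be a Gibbs potential with respect to $G$, the game is an ordinal, transformed or weighted \emph{Gibbs-potential game}.

\subsection{Smooth Best-Response Play}

A \emph{local playing procedure} consists of a positive conditional distribution $p_i(x_i\mid x_{\Nb(i)})$ for each player. Let $\eta\leq1/2$ be the smallest of these probabilities, and put
\[
\ell\equiv\ln(1/\eta),\qquad u_i(x)\equiv\ln p_i(x_i\mid x_{\Nb(i)})\in[-\ell,0].
\]
Since $|A_i|\leq1/\eta$, we have $\ln|A|\leq n\ell$. The procedure is \emph{smooth best-response (SBR)} if $p_i\propto\exp(f_i(M_i))$ for some transforms $f_i$. It is \emph{$w$-logit} if moreover $f_i(v)=v/w_i$. It is \emph{smooth best-response-difference (SBRD)} if $u_i(x)-u_i(x')=f_i(M_i(x)-M_i(x'))$ whenever $x_{-i}=x'_{-i}$.

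A move of player $i$ resamples $x_i$ from $p_i$. It acts on distributions through the kernel
\[
(\mu K_i)(x)\equiv\mu_{-i}(x_{-i})\,p_i(x_i\mid x_{\Nb(i)}).
\]
Note that $K_i^2=K_i$, and that $K_i$ and $K_j$ commute if $i$ and $j$ are not adjacent. In a \emph{round}, every player moves once, in some \emph{order} $\sigma$. The kernel $K_\sigma\equiv K_{\sigma(1)}\cdots K_{\sigma(n)}$ is positive, so it has a unique stationary distribution $\pi_\sigma$. If $\sigma$ is used in every round, the empirical distribution of the round outcomes converges almost surely to $\pi_\sigma$ from any start.

\section{Distance to a Graphical Potential Game}

This section defines the distance that play will measure and bounds it in terms of local quantities.

\begin{definition}
Given a local playing procedure and a function $\Psi$, the \emph{error} of $\Psi$ at player $i$ is
\[
\epsilon_i(\Psi)\equiv\max\big|(u_i(x)-u_i(x'))-(\Psi(x)-\Psi(x'))\big|,
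\]
where the maximum is over all $i$-deviations. The \emph{distance to a Gibbs potential} is the number $D\geq0$ given by
\[
D^2\equiv\min\Big\{\sum_{i}\epsilon_i(\Psi)^2\;:\;\Psi\text{ is a Gibbs potential with respect to }G\Big\}.
\]
\end{definition}

The minimum is attained, because $D$ is the distance to a subspace of a finite-dimensional normed space. Taking $\Psi=0$ shows that $D^2\leq n\ell^2$. We have $D=0$ exactly when the $p_i$ are the conditionals of a Gibbs distribution. The next proposition translates errors into statements about the game. Its first part is the valid portion of the argument of \citet{ortiz15}.\footnote{Proofs that do not follow their statements are in the Appendix.}

\begin{proposition}
\label{pro:meaning}
\begin{enumerate}
\item[(a)] If a local SBR procedure has $D=0$, then the game is an ordinal Gibbs-potential game. A $w$-logit procedure has $D=0$ if and only if the game is a $w$-weighted Gibbs-potential game. A local SBRD procedure has $D=0$ if and only if the game is an $f^{-1}$-transformed Gibbs-potential game.
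\item[(b)] Every ordinal Gibbs-potential game has a local SBR procedure with $D=0$.
\item[(c)] For a local SBR or SBRD procedure, let the \emph{margin} $\gamma$ be the minimum of $|u_i(x)-u_i(x')|$ over all $i$ and all $i$-deviations. If $\max_i\epsilon_i(\Psi)<\gamma$, then $\Psi$ is an ordinal potential.
\end{enumerate}
\end{proposition}

The main tool is an approximate form of the Hammersley-Clifford Theorem. Each player may have a different joint distribution, these distributions need not be positive, and they are compared only on windows. Define
\[
C_0\equiv168\cdot3^{\Delta}\sqrt{\Delta}\;\ell\;\eta^{-(\Delta+1)/2},\qquad
c_0\equiv\frac{1}{8\Delta^3C_0^2}=\frac{\eta^{\Delta+1}}{8\cdot168^2\,9^{\Delta}\Delta^4\ell^2}.
\]

\begin{lemma}
\label{lem:hc}
For every local playing procedure there is a Gibbs potential $\Psi^*$ with the following property. Let $\nu_1,\ldots,\nu_n$ be distributions on $A$ with $\nu_kK_k=\nu_k$ for all $k$. Suppose that $h_{\Lambda_{ij}}(\nu_k,\nu_l)\leq\tau_{ij}$ for every edge $(i,j)$ and all $k,l\in\Lambda_{ij}$. Then, for every $i$,
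\[
\epsilon_i(\Psi^*)\leq C_0\max_{j\in\Nb(i)}\tau_{ij},
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
Fix a reference joint action $o$ and write $\partial_kg(x)\equiv g(x)-g(o_k,x_{-k})$. These operators commute. For an edge $(i,j)$, let
\[
\kappa_{ij}\equiv\max_x|\partial_i\partial_j(u_i-u_j)(x)|\leq4\ell .
\]
The first two steps bound $\kappa_{ij}$, and the third constructs $\Psi^*$. Put $\Lambda\equiv\Lambda_{ij}$, $\theta\equiv\sqrt{\Delta}\,\tau_{ij}$ and $\alpha\equiv\eta^{(\Delta+1)/2}$.

\emph{Step 1: a bound on one slice of the window.} Let $Y\equiv N(j)-N(i)$. For $y\in A_Y$ with $(\nu_i)_Y(y)>0$ and for $k\in N(i)$, define a measure on $A_{N(i)}$ by
\[
m_k(z)\equiv(\nu_k)_\Lambda(z,y)\,/\,(\nu_i)_Y(y).
\]
The average of $\sum_{k\in\Nb(i)}\|\sqrt{m_k}-\sqrt{m_i}\|_2^2$ over $y\sim(\nu_i)_Y$ is at most $\sum_{k\in\Nb(i)}h_\Lambda(\nu_k,\nu_i)^2\leq\theta^2$. Fix a value $y^*$ at which this sum is at most $\theta^2$. By the triangle inequality,
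\begin{equation}
\label{eq:sets}
\big|\sqrt{m_k(B)}-\sqrt{m_i(B)}\big|\leq\theta\qquad\text{for all }k\in N(i),\ B\subset A_{N(i)}.
\end{equation}

Fix $z\in A_{N(i)}$. For $S\subset N(i)$, let $B_S$ be the set of points that agree with $z$ on $S$. If $k\in S$, then $\nu_kK_k=\nu_k$ gives $m_k(B_S)\geq\eta\,m_k(B_{S-\{k\}})$. Applying \eqref{eq:sets} on both sides,
\[
\sqrt{m_i(B_S)}\geq\sqrt{\eta}\,\sqrt{m_i(B_{S-\{k\}})}-(1+\sqrt{\eta})\,\theta .
\]
Start from $m_i(B_\emptyset)=1$ and add the at most $\Delta+1$ elements of $N(i)$ one at a time. Since $(1+\sqrt\eta)/(1-\sqrt\eta)\leq6$, we get $\sqrt{m_i(z)}\geq\alpha-6\theta$. Then \eqref{eq:sets} gives $\sqrt{m_j(z)}\geq\alpha-7\theta$.

Suppose that $\theta\leq\alpha/14$. Both square roots are then at least $\alpha/2$, and they differ by at most $\theta$. Hence $|\ln m_i(z)-\ln m_j(z)|\leq4\theta/\alpha$ for every $z$. Because $N(i)\subset\Lambda$ and $\nu_iK_i=\nu_i$, the function $\ln m_i(z)-u_i(z,y^*)$ does not depend on $z_i$. Likewise, $\ln m_j(z)-u_j(z,y^*)$ does not depend on $z_j$. Therefore
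\[
|\partial_i\partial_j(u_i-u_j)(z,y^*)|=|\partial_i\partial_j(\ln m_i-\ln m_j)(z)|\leq16\,\theta/\alpha .
\]
If instead $\theta>\alpha/14$, the left-hand side is at most $4\ell\leq56\,\ell\theta/\alpha$. Since $\ell\geq\ln2$, in both cases
\begin{equation}
\label{eq:slice}
|\partial_i\partial_j(u_i-u_j)(z,y^*)|\leq56\,\ell\theta/\alpha\qquad\text{for all }z\in A_{N(i)}.
\end{equation}

\emph{Step 2: a bound on the whole window.} Write $x_\Lambda=(v,r,y)$, where $v$, $r$ and $y$ are the actions on $N(i)-N(j)$, $N(i)\cap N(j)$ and $Y$. By locality, $\partial_i\partial_ju_i$ is a function $F(v,r)$ and $\partial_i\partial_ju_j$ is a function $F'(r,y)$. Inequality~\eqref{eq:slice} bounds $|F-F'|$ when $y=y^*$. With $i$ and $j$ exchanged, Step~1 gives a value $v^*$ such that the same bound holds when $v=v^*$. Now
\begin{align*}
F(v,r)-F'(r,y)={}&[F(v,r)-F'(r,y^*)]-[F(v^*,r)-F'(r,y^*)]\\
&+[F(v^*,r)-F'(r,y)],
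\end{align*}
so $\kappa_{ij}\leq168\,\ell\theta/\alpha=3^{-\Delta}C_0\tau_{ij}$.

\emph{Step 3: the potential.} Every function $g$ on $A$ has the M\"obius expansion $g=\sum_{S\subset[n]}g^S$, where $g^S(x)\equiv\big(\big(\prod_{k\in S}\partial_k\big)g\big)(x_S,o_{[n]-S})$. The term $g^S$ depends only on $x_S$. It vanishes if $g$ ignores some coordinate in $S$. Let $\psi_S\equiv u_{\min S}^S$ if $S$ is a nonempty clique, and $\psi_S\equiv0$ otherwise. Then $\Psi^*\equiv\sum_S\psi_S$ is a Gibbs potential.

Consider the terms of $u_i-\Psi^*=\sum_S(u_i^S-\psi_S)$. Those with $i\notin S$ do not depend on $x_i$. Those with $S=\{i\}$, or with $i\in S\not\subset N(i)$, vanish. For each remaining $S$, either the term vanishes or $\psi_S=u_j^S$ for some $j\in S\cap\Nb(i)$. Indeed, this is clear if $S$ is a clique. Otherwise $S$ contains two nonadjacent neighbors $j,k$ of $i$, and $u_j^S=0=\psi_S$. Each operator $\partial_k$ at most doubles the maximum norm, so
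\[
|u_i^S-\psi_S|\leq2^{|S|-2}\max_{j\in\Nb(i)}\kappa_{ij}.
\]
Summing over $S$ gives
\[
\epsilon_i(\Psi^*)\leq2\sum_{d=1}^{\Delta}\binom{\Delta}{d}2^{d-1}\max_{j\in\Nb(i)}\kappa_{ij}\leq3^{\Delta}\max_{j\in\Nb(i)}\kappa_{ij}\leq C_0\max_{j\in\Nb(i)}\tau_{ij}.\qedhere
\]
\end{proof}

\section{Characterizing Graphical Potential Games by a Single Run of Play}

Fix an initial joint action $x^0$ and an order for each round. The orders may differ between rounds, but they are chosen before play begins. Let $i_t$ be the player who moves at step $t$, and let $x^t$ be the resulting joint action.

\begin{definition}
The \emph{total gain} over $T$ rounds is
\[
W_T\equiv\sum_{t=1}^{nT}\big(u_{i_t}(x^t)-u_{i_t}(x^{t-1})\big).
\]
\end{definition}

Under $w$-logit play, each summand is the change in the mover's own payoff divided by the mover's weight. Under SBR play it is the change in the mover's transformed payoff. The following theorem is the main result.

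\begin{theorem}
\label{thm:main}
For every local playing procedure, every initial joint action, every sequence of orders, and all $T\geq1$ and $s\geq0$, each of the inequalities
\[
c_0\,TD^2-n\ell-2s\;\leq\;W_T\qquad\text{and}\qquad W_T\;\leq\;TD^2+5n\ell+2s
\]
holds with probability at least $1-e^{-s}$.
\end{theorem}

\begin{proof}
Let $P$ be the law of $(x^0,\ldots,x^{nT})$. Take any event $\Omega$ with $P(\Omega)>0$. Let $Q\equiv P(\cdot\mid\Omega)$ and $L\equiv\KL(Q\|P)=-\ln P(\Omega)$. We prove that
\begin{equation}
\label{eq:main}
c_0\,TD^2-n\ell-2L\;\leq\;\E_QW_T\;\leq\;TD^2+5n\ell+2L.
\end{equation}
This suffices. If one of the two stated inequalities fails with positive probability, take $\Omega$ to be the event that it fails. Then \eqref{eq:main} forces $L>s$.

\emph{Step 1: entropy balance.} Let $\rho_t$ be the law of $x^t$ under $Q$. The distributions $\rho_{t-1}$ and $\rho_t$ have the same marginal on the players other than $i_t$. We may therefore define
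\[
\nu_t\equiv\rho_{t-1}K_{i_t}=\rho_tK_{i_t},\qquad a_t\equiv\KL(\rho_t\|\nu_t),\qquad b_t\equiv\KL(\rho_{t-1}\|\nu_t).
\]
Both divergences are finite because $p_{i_t}$ is positive. Put $a\equiv\sum_ta_t$ and $b\equiv\sum_tb_t$. The chain rule, followed by joint convexity, gives
\begin{equation}
\label{eq:a}
L=\sum_t\E_Q\,\KL\big(Q(x^t=\cdot\mid x^0,\ldots,x^{t-1})\,\big\|\,K_{i_t}(x^{t-1},\cdot)\big)\geq a.
\end{equation}
Every distribution $\mu$ satisfies $\KL(\mu\|\mu K_i)=H(\mu_{-i})-H(\mu)-\E_\mu u_i$. Hence
\[
b_t-a_t=\E_{\rho_t}u_{i_t}-\E_{\rho_{t-1}}u_{i_t}+H(\rho_t)-H(\rho_{t-1}).
\]
Sum over $t$, and use $H(\rho_0)=0$, $H(\rho_{nT})\leq n\ell$ and \eqref{eq:a}. The result is
\begin{equation}
\label{eq:balance}
a+b=\E_QW_T+H(\rho_{nT})+2a\leq\E_QW_T+n\ell+2L.
\end{equation}

\emph{Step 2: the lower bound.} Fix one round, and index its $\nu_t$, $a_t$ and $b_t$ by the moving player. Then $\nu_kK_k=\nu_k$ for all $k$. Follow the marginal on a window $\Lambda_{ij}$ along the sequence $\ldots,\rho_{t-1},\nu_t,\rho_t,\ldots$ of this round. A move outside the window leaves the marginal unchanged. The move of a player $m$ inside the window changes it by at most $\sqrt{b_m}$ and then by at most $\sqrt{a_m}$ in Hellinger distance. So Lemma~\ref{lem:hc} applies with
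\[
\tau_{ij}\equiv\sum_{m\in\Lambda_{ij}}\big(\sqrt{a_m}+\sqrt{b_m}\big),\qquad\text{and}\qquad\tau_{ij}^2\leq4\Delta\sum_{m\in\Lambda_{ij}}(a_m+b_m)
\]
by the Cauchy-Schwarz inequality. Every node of $\Lambda_{ij}$ is within distance two of $i$. At most $1+\Delta^2\leq2\Delta^2$ nodes are within distance two of a given node. Thus
\[
D^2\leq\sum_i\epsilon_i(\Psi^*)^2\leq C_0^2\sum_i\max_{j\in\Nb(i)}\tau_{ij}^2\leq8\Delta^3C_0^2\sum_{m=1}^n(a_m+b_m).
\]
Summing over the rounds gives $c_0TD^2\leq a+b$. Together with \eqref{eq:balance}, this is the first half of \eqref{eq:main}.

\emph{Step 3: the upper bound.} Let $\Psi$ attain $D$, and write $\epsilon_i\equiv\epsilon_i(\Psi)$ and $r_i\equiv u_i-\Psi$. An $i$-deviation changes $\Psi$ by at most $\ell+\epsilon_i$. Since $\sum_i\epsilon_i\leq\sqrt{n}\,D\leq n\ell$, we have $\max\Psi-\min\Psi\leq2n\ell$. The contribution of $\Psi$ to $W_T$ telescopes, so
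\[
\E_QW_T\leq2n\ell+\sum_t\big(\E_{\rho_t}r_{i_t}-\E_{\rho_{t-1}}r_{i_t}\big).
\]
Consider the $t$-th summand, with $i=i_t$. It does not change if we subtract from $r_i$ a function of $x_{-i}$, so we may assume that $r_i$ takes values in $[0,\epsilon_i]$. The summand is then at most
\[
\epsilon_i\|\rho_t-\rho_{t-1}\|_{\mathrm{TV}}\leq\epsilon_i\big(\sqrt{a_t/2}+\sqrt{b_t/2}\big)\leq\epsilon_i\sqrt{a_t+b_t}\leq\tfrac12\epsilon_i^2+\tfrac12(a_t+b_t).
\]
Hence $2\,\E_QW_T\leq4n\ell+TD^2+a+b$. Substituting \eqref{eq:balance} gives the second half of \eqref{eq:main}.
\end{proof}

Letting $T$ grow yields the corrected form of Ortiz's theorem, in its original setting of a single order and beyond it.

\begin{corollary}
\label{cor:exact}
If $D=0$, then $|W_T|\leq n\ell$ for all $T$. In general, almost surely,
\[
c_0D^2\leq\liminf_{T\to\infty}W_T/T\leq\limsup_{T\to\infty}W_T/T\leq D^2.
\]
Consequently, a graphical game is an ordinal Gibbs-potential game if and only if it has a local SBR procedure under which $\liminf_TW_T/T\leq0$ with positive probability. For a given $w$-logit or local SBRD procedure, this condition characterizes the $w$-weighted or the $f^{-1}$-transformed Gibbs-potential games, respectively.
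\end{corollary}

Theorem~\ref{thm:main} also applies long before any limit is reached. Take $s=n\ell$. With probability at least $1-2\eta^n$,
\[
\frac{W_T}{nT}-\frac{7\ell}{T}\;\leq\;\frac{D^2}{n}\;\leq\;\frac{1}{c_0}\Big(\frac{W_T}{nT}+\frac{3\ell}{T}\Big).
\]
So one run of $T>20\ell/(c_0\delta)$ rounds distinguishes $D^2/n\geq\delta$ from $D^2/n\leq c_0\delta/2$. This number of rounds does not depend on $n$, even for procedures whose mixing time is exponential in $n$.

The constant $c_0$ is exponentially small in the degree. The next proposition shows that this cannot be avoided, and that the exponent $\Delta+1$ of $\eta$ is exact.

\begin{proposition}
\label{pro:sharp}
For all $\Delta\geq1$ and $0<\eta\leq1/3$, there is a logit procedure with maximum degree $\Delta$, smallest probability $\eta$ and $D>0$, and there is a fixed order, such that $\limsup_TW_T/T\leq24\,\eta^{\Delta+1}D^2$ almost surely.
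\end{proposition}

\section{The Order of Play and Graphical Gibbs-Potential Games}

Let us now return to limiting distributions. The limit never depends on the initial joint action, but it can depend on the order. This section determines how many orders must be compared.

\begin{definition}
A player is \emph{final} in an order if it moves after all of its neighbors. A nonempty set $\mathcal{O}$ of orders is \emph{covering} if every player is final in at least one of them.
\end{definition}

The final players of one order form an independent set, so a covering set has at least $\chi\equiv\chi(G)$ orders. Conversely, let $V_1,\ldots,V_\chi$ be the classes of a proper coloring. Let $\sigma_q$ list the players class by class as $V_{q+1},\ldots,V_\chi,V_1,\ldots,V_q$, with $q$ taken modulo $\chi$. These $\chi$ orders are covering.

\begin{theorem}
\label{thm:orders}
Consider a local playing procedure and a covering set $\mathcal{O}$. Suppose that $h_{\Lambda_{ij}}(\pi_\sigma,\pi_{\sigma'})\leq\tau$ for all edges $(i,j)$ and all $\sigma,\sigma'\in\mathcal{O}$. Then some Gibbs potential has error at most $C_0\tau$ at every player. In particular:
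\begin{enumerate}
\item[(a)] The limits $\pi_\sigma$, $\sigma\in\mathcal{O}$, agree on every window if and only if they are equal, and this happens if and only if $D=0$.
\item[(b)] If the procedure is SBR or SBRD with margin $\gamma>C_0\tau$, then the game is an ordinal Gibbs-potential game.
\end{enumerate}
\end{theorem}

\begin{proof}
For each player $k$, choose $\sigma\in\mathcal{O}$ in which $k$ is final, and let $\nu_k\equiv\pi_\sigma$. The kernel $K_k$ commutes with all later factors of $K_\sigma$. Hence $K_\sigma K_k=K_\sigma$, and so $\nu_kK_k=\nu_k$. Lemma~\ref{lem:hc} gives $\epsilon_i(\Psi^*)\leq C_0\tau$ for all $i$.

If $\tau=0$, it follows that $D=0$. If $D=0$, the corresponding Gibbs distribution is invariant under every $K_i$, so it equals every $\pi_\sigma$. This proves (a). Part (b) follows from Proposition~\ref{pro:meaning}(c).
\end{proof}

Part (b) reaches the exact ordinal conclusion even when the rules are not the conditionals of any distribution, and its tolerance does not shrink with $n$. For logit play, one number can replace the distributions altogether. Define the \emph{last-mover advantage} of a player $i\in V_q$ as
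\[
g_i\equiv\E_{\pi_{\sigma_q}}M_i-\E_{\pi_{\sigma_{q-1}}}M_i .
\]
It is the player's long-run payoff at the ends of rounds when its class moves last, minus the same quantity when its class moves first.

\begin{corollary}
\label{cor:adv}
Under $w$-logit play, $c_0D^2\leq\sum_ig_i/w_i\leq D^2$. Thus the game is a $w$-weighted Gibbs-potential game if and only if $\sum_ig_i/w_i=0$.
\end{corollary}

The next proposition shows that the covering condition is necessary on every graph.

\begin{proposition}
\label{pro:noncover}
Let $\mathcal{O}$ be a nonempty set of orders that is not covering. There is a graphical game on $G$, with three actions per player and no pure Nash equilibrium, whose logit play has the same limit under all orders in $\mathcal{O}$. This limit is a Gibbs distribution with respect to $G$.
\end{proposition}

A finite game without a pure equilibrium has no ordinal potential. Therefore \emph{the least number of orders whose agreement forces a potential is exactly $\chi(G)$}. A single order is not enough on any graph with an edge, even if its limit is known to be a Markov random field with respect to $G$.

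By Proposition~\ref{pro:meaning} and Theorem~\ref{thm:orders}, the ordinal Gibbs-potential games are exactly those with a local SBR procedure whose limit does not depend on the order. \citet{ortiz15} asks whether every graphical ordinal potential game has an ordinal Gibbs potential. The answer is no, even if we may add edges to the graph, short of making it complete.

\begin{theorem}
\label{thm:ordinal}
For every $n\geq3$ there is a graphical polymatrix game on the path with $n$ nodes, with at most $20$ actions per player, that has an ordinal potential, but has none of the form $\sum_k\phi_k(x_{-k})$. In particular, it is not an ordinal Gibbs-potential game with respect to any graph other than the complete graph.
\end{theorem}

\paragraph{Closing Remarks on Related Work.} The framework of this note, and the idea of inferring a potential from smooth best-response play, are due to \citet{ortiz15}. \citet{babichenko16} independently proved the clique decomposition of exact potentials, and \citet{arditti20} refined it. \citet{alos10} studied how logit dynamics depends on the revision process. \citet{auletta12} showed that reversibility of simultaneous logit play forces a potential. The errors $\epsilon_i$ are per-player versions of the distance of \citet{candogan13}, who start from a nearby potential game and draw conclusions about play. The lower bound in Theorem~\ref{thm:main} goes in the opposite direction.

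In statistics, the process studied here is called a pseudo-Gibbs sampler. \citet{heckerman00} observed that it converges without compatibility and that its limit can depend on the order. It is also known that the last conditional used is a conditional of the limit, that the limits of rotated orders are related by single updates, and hence that agreement across orders is equivalent to compatibility; see \citet{chen15} and \citet{kuo19}. Grouping updates by color is standard~\citep{gonzalez11}, and the sufficiency of exact equality over a covering set is a short step from these facts. What is added here is the matching necessity of covering, the local and approximate form of Theorem~\ref{thm:orders}, and the payoff criterion. \citet{rendsburg22} measure the incompatibility of two blocks by a divergence between the two limits, and \citet{takabatake21} treat each update as a relative-entropy projection.

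In statistical physics, $W_T$ is the action functional of \citet{lebowitz99}, and its growth rate is the entropy production. The qualitative principle behind Corollary~\ref{cor:exact}, that entropy production vanishes exactly under detailed balance, is classical~\citep{schnakenberg76,maes02}. Recent work computes the entropy production per node of linear nonreciprocal networks~\citep{chotibut26}. The contribution of Theorem~\ref{thm:main} is the two-sided comparison with the distance to a clique-supported potential, for all local rules, in finite time, with constants independent of $n$ and with the optimal exponent. I am not aware of an earlier bound of this kind.

Several techniques are borrowed. The entropy balance follows the free-energy method of \citet{holley71}, and the use of a conditioned law to obtain tail bounds follows \citet{marton86}. The quantities $\kappa_{ij}$ are the four-cycle sums of \citet{monderer96}. Step~3 of Lemma~\ref{lem:hc} adapts the M\"obius-inversion proof of the Hammersley-Clifford Theorem by \citet{grimmett73}. The phases in the proof of Theorem~\ref{thm:ordinal} resemble the token passing of \citet{dijkstra74}. Under the correspondence between games and CP-nets~\citep{apt07}, that theorem contrasts with the result of \citet{brafman04} that acyclic CP-nets have locally decomposable value functions.

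\appendix

\section{Appendix: Missing Proofs}

The remaining proofs appear in the order of their statements.

\subsection{Proof of Proposition~\ref{pro:meaning}}

Consider an $i$-deviation. For SBR, $u_i(x)-u_i(x')=f_i(M_i(x))-f_i(M_i(x'))$, which has the sign of $M_i(x)-M_i(x')$. The signs also agree for SBRD, because taking $x=x'$ in its definition gives $f_i(0)=0$. If all errors of $\Psi$ are zero, or if all are smaller than $\gamma$, then $\Psi(x)-\Psi(x')$ has this sign too. This proves (c) and the first statement of (a). The other statements of (a) follow by substituting the logit or SBRD formula into $u_i(x)-u_i(x')=\Psi(x)-\Psi(x')$.

For (b), let $\Psi=\sum_C\phi_C$ be an ordinal Gibbs potential, and let $\Psi_i\equiv\sum_{C\ni i}\phi_C$. This function depends only on $x_{N(i)}$. For fixed $x_{\Nb(i)}$, the functions $M_i$ and $\Psi_i$ rank the finite set $A_i$ identically, ties included. Linear interpolation gives a transform with $f_i(M_i(x),x_{\Nb(i)})=\Psi_i(x)$. For the resulting SBR procedure, $\epsilon_i(\Psi)=0$ for all $i$.

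\subsection{Proof of Corollary~\ref{cor:exact}}

If $D=0$, then $W_T=\Psi(x^{nT})-\Psi(x^0)$ for a function $\Psi$ that changes by at most $\ell$ under each deviation. Hence $|W_T|\leq n\ell$. The almost sure bounds follow from Theorem~\ref{thm:main} with $s=2\ln T$ and the Borel-Cantelli Lemma. So $\liminf_TW_T/T\leq0$ has positive probability if and only if $D=0$. Now apply Proposition~\ref{pro:meaning}.

\subsection{Proof of Proposition~\ref{pro:sharp}}

Take a star with $\Delta$ leaves and actions $\{0,1\}$. Let the center $i$ move last. Each leaf plays $1$ with probability $\eta$. The center plays $1$ with probability $2\eta$ if all leaves play $1$, and with probability $\eta$ otherwise. This is logit play with unit weights for the payoffs $M_k\equiv u_k$.

The log-odds of the center equal a constant plus $\kappa I$, where $I$ indicates that all leaves play $1$, and
\[
\kappa\equiv\ln\frac{2(1-\eta)}{1-2\eta}\geq\ln2 .
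\]
Fix a leaf $j$ and set the other leaves to $1$. The mixed difference of $u_i-u_j$ in $(x_i,x_j)$ is then $\kappa$. Writing $u_i-u_j=(u_i-\Psi)-(u_j-\Psi)$ shows that $\kappa\leq2\epsilon_i(\Psi)+2\epsilon_j(\Psi)$ for every $\Psi$. Hence $D^2\geq\kappa^2/8$.

The gains of each leaf telescope, and so does the part of the center's gain that comes from the constant. Up to a bounded term, $W_T$ is therefore at most $\kappa$ times the number of rounds that end with all players at $1$. The round outcomes are independent, and this outcome has probability $2\eta^{\Delta+1}$. Thus, almost surely,
\[
\limsup_TW_T/T\leq2\kappa\,\eta^{\Delta+1}\leq(16/\kappa)\,\eta^{\Delta+1}D^2\leq24\,\eta^{\Delta+1}D^2 .
\]

\subsection{Proof of Corollary~\ref{cor:adv}}

Write $\pi_q\equiv\pi_{\sigma_q}$ and $R_q\equiv\prod_{i\in V_q}K_i$. Since $R_qK_{\sigma_q}=K_{\sigma_{q-1}}R_q$, the distribution $\pi_{q-1}R_q$ is stationary for $K_{\sigma_q}$. Hence it equals $\pi_q$.

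Draw $x^0$ from $\pi_0$ and use the order $\sigma_0$ in every round. The joint action has law $\pi_{q-1}$ just before the class $V_q$ moves, and law $\pi_q$ just after. Because $V_q$ is independent, the payoff of $i\in V_q$ changes during this interval only through the move of $i$ itself. So the expected gain of that move is $g_i/w_i$, and $\E W_T=T\sum_ig_i/w_i$. Apply \eqref{eq:main} with $L=0$, average over $x^0$, divide by $T$ and let $T\to\infty$. The last statement follows from Proposition~\ref{pro:meaning}(a).

\subsection{Proof of Proposition~\ref{pro:noncover}}

Let $i$ be a player that is not final in any order of $\mathcal{O}$. It has at least one neighbor. Give all players the action set $\Z_3$. Choose nonzero $\lambda_j\in\Z_3$, for $j\in\Nb(i)$, with $\sum_j\lambda_j=1$. This is possible for a single neighbor, and for two or more because every element of $\Z_3$ is a sum of two nonzero ones.

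Let $\omega(0)\equiv1+2\delta$ and $\omega(\pm1)\equiv1-\delta$. Take $\delta>0$ so small that every product of at most $\Delta$ values of $\omega$ lies in $(3/4,5/4)$. Let $\zeta(0)\equiv1/2$ and $\zeta(\pm1)\equiv-1/4$. Define
\[
\pi(x)\equiv3^{-n}\prod_{j\in\Nb(i)}\omega(x_j-x_i),\qquad
\xi(x)\equiv3^{-n}\,\zeta\Big(x_i-1-\sum_{j\in\Nb(i)}\lambda_jx_j\Big).
\]
Then $\pi$ is a Gibbs distribution and $\pi+\xi$ is positive. The sum of $\xi$ over any one coordinate in $N(i)$ is zero.

Let each player other than $i$ use its conditional under $\pi$. This is $\omega(x_j-x_i)/3$ for a neighbor $j$, and it is uniform for a non-neighbor. Let player $i$ use $p_i\equiv(\pi+\xi)/\pi_{-i}$. These rules are positive and local. They are the logit rules, with unit weights, for the payoffs $M_k\equiv\ln p_k$.

The unique best response of a neighbor $j$ is $x_j=x_i$. The unique best response of $i$ is $x_i=1+\sum_j\lambda_jx_j$, because $3^n(\pi+\xi)$ exceeds $5/4$ there and is below $1$ elsewhere. A pure equilibrium would therefore satisfy $x_i=1+x_i$, which is impossible.

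Start a round in an order $\sigma\in\mathcal{O}$ from the distribution $\pi$. The moves before that of $i$ preserve $\pi$, and the move of $i$ produces $\pi+\xi$. Moves of non-neighbors preserve both $\pi$ and $\xi$. Some neighbor $j$ moves after $i$, and $\xi K_j=0$, so the first such move restores $\pi$. The remaining moves preserve it. Hence $\pi_\sigma=\pi$.

\subsection{Proof of Theorem~\ref{thm:ordinal}}

Each player will hold a bit. Improving moves will lead from one joint action to another when the bits have odd parity, and in the opposite direction when they have even parity.

\paragraph{The game.} An action of player $k$ consists of a \emph{bit} $d_k\in\Z_2$, a \emph{phase} $q_k\in\Z_6$ and, when $q_k\notin\{0,3\}$, a \emph{label} $c_k\in\Z_2$. This gives $20$ actions. The two end players are restricted. The label of player $1$ must equal $d_1$. The label of player $n$ must be $1$ in phases $1,2$ and must be $0$ in phases $4,5$.

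A pair of actions on the edge $(k-1,k)$ is \emph{legal} if $q_{k-1}-q_k\in\{0,1\}$ and, when both actions have labels, $c_k=c_{k-1}+d_k$. Attach a charge to each illegal pair on each edge, and a charge to each of the conditions $d_k=1$. Let all these charges be distinct powers of two, each at least $2$. Let $\Phi(x)$ be the total charge at $x$.

The payoff of player $k$ is a bonus minus the charges on its own bit and its own edges. For $k>1$, the bonus is $1$ if $q_k=q_{k-1}$. For $k=1$, it is $1$ if $q_1=q_2+1$. Otherwise it is $0$. This is a graphical polymatrix game on the path.

\paragraph{Improving moves.} Call a $k$-deviation \emph{neutral} if it leaves $\Phi$ unchanged. Distinct sets of charges have distinct sums. So a deviation is neutral exactly when it preserves $d_k$ and the edges at $k$ are legal both before and after it. Any other deviation changes $\Phi$ by at least $2$, which outweighs the bonus. It is then strictly improving in the direction that lowers $\Phi$.

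Fix $d_k$ and the actions of the neighbors of $k$. In each phase, at most one action of $k$ makes its edges legal. This is clear for the end players and for phases $0,3$. For an inner player in phase $1$ or $4$, legality forces the left neighbor to have a label, and that label determines $c_k$. In phase $2$ or $5$, the same holds for the right neighbor.

A neutral deviation therefore changes the phase. By legality, its two phases are consecutive, say $q$ and $q+1$. Moreover, the left neighbor, if there is one, is in phase $q+1$, and the right neighbor, if there is one, is in phase $q$. The bonus makes the move from $q$ to $q+1$ strictly improving. Call such a move an \emph{advance}. In particular, no deviation leaves the mover indifferent.

\paragraph{An ordinal potential exists.} Suppose that there is a cycle of improving moves, and repeat it periodically. The function $\Phi$ never increases along it, so all its moves are advances and the bits are constant. A player that moves must pass through all six phases. Each of its advances prescribes the phases of its neighbors, so they move as well. Hence every player passes through every phase.

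Whenever player $k$ is in phase $1$ or $4$ on the cycle, we have $c_k=d_1+\cdots+d_k$. For $k=1$ this is the restriction on its actions. For $k>1$, the action was adopted in an advance, at a time when player $k-1$ was in the same phase and their edge was legal. So the claim follows by induction. For $k=n$, the claim says that the sum of all bits is $1$ (phase $1$) and also $0$ (phase $4$), a contradiction.

The graph of improving moves is thus acyclic. Since no mover is ever indifferent, any topological numbering of this graph is an ordinal potential.

\paragraph{Every ordinal potential involves all players.} For $d\in\Z_2^n$, let $x^q(d)$ be the joint action with bits $d$, all phases equal to $q$, and labels $c_k=d_1+\cdots+d_k$ where labels are required. It is available for $q=0,3$ for every $d$. It is available for $q=1,2$ if $d$ has odd parity, and for $q=4,5$ if $d$ has even parity.

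Suppose that $x^q(d)$ and $x^{q+1}(d)$ are both available. Switching the players $1,\ldots,n$ in turn from the first to the second keeps all edges legal, so every switch is an advance. Any ordinal potential $\Psi$ therefore satisfies $\Psi(x^0(d))<\Psi(x^3(d))$ for odd $d$, and $\Psi(x^3(d))<\Psi(x^0(d))$ for even $d$. Hence
\[
\sum_{d\in\Z_2^n}(-1)^{d_1+\cdots+d_n}\big(\Psi(x^0(d))-\Psi(x^3(d))\big)>0 .
\]
Phases $0$ and $3$ carry no labels, so flipping $d_k$ changes only the action of player $k$ in $x^0(d)$ and $x^3(d)$. The displayed sum therefore vanishes for every function of $x_{-k}$, and by linearity for every $\sum_k\phi_k(x_{-k})$. So $\Psi$ is not of this form. Every clique of a non-complete graph omits some player, which gives the last statement.

\end{document}
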